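# Temporal Bin Packing with Cluster Constraints and One Item Type: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Temporal Bin Packing Problem in which bins form racks, items arrive in batches, and coexisting items of one placement group must share a rack. A theorem of Borisovsky, Eremeev, Panin and Sakhno states that maximizing the number of consecutively packed batches is NP-hard for one item type, any fixed number of racks $R\ge 3$ and any fixed number $C$ of bins per rack. The bin capacity is part of the input. We prove this theorem by a simpler reduction. Each edge of a regular graph becomes a group of $3C$ items, and a pigeonhole argument shows that every packing is an edge coloring. The large groups of the original reduction are thus unnecessary.

**Keywords:** Temporal Bin Packing · Placement groups · Edge coloring · Complexity · Inapproximability.

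## 1 Introduction

The Bin Packing Problem asks how few identical bins can hold a given collection of items. In the Temporal Bin Packing Problem (TBPP) [2, 4], an item occupies its bin only during a prescribed time interval, as a virtual machine occupies a server in a cloud. Borisovsky, Eremeev, Panin and Sakhno [1] extended TBPP by *racks* of bins, *batches* of items that arrive together, and *placement groups*. Their *cluster* constraint keeps coexisting items of a group on one rack. Heuristics for related problems with placement groups are developed in [11, 12].

Ordinary bin packing takes polynomial time when the number of item types is fixed [6]. By contrast, Theorem 4 of [1] states that batch maximization under cluster constraints is NP-hard for a single item type, any fixed number of racks $R\ge3$ and any fixed number of bins per rack.

The proof in [1], written out for one bin per rack, starts from vertex coloring of a graph with $n$ vertices and $m$ edges. Each vertex is a group, tied to its rack by a long-lived item. The number of these items on a rack is not known in advance. To outweigh them, each edge is represented by $2n$ short-lived items, and the capacity is given enough slack to accommodate any color class. This takes $n+2nm$ items.

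The purpose of this note is to remove that amplification. We start from edge coloring of a regular graph, where all color classes have the same known size. With one bin per rack, the entire construction is then *three items per edge*: one that lives throughout, and one for each endpoint. No slack is needed, since all bins are full at all moments. Taking $C$ copies of each item covers racks of $C$ bins in the same argument. The proof in [1] is already elementary, and the gain lies in the construction, which now has linear size and groups of constant size.

Three ideas are taken from [1]: racks act as colors, a long-lived item ties a group to a rack, and conflicts are tested at separate moments. Similar encodings of coloring were used earlier for vector packing and scheduling [3]. Forcing classes of equal size by a tight capacity is also a standard device, see, e.g., [5, 9].

Another route to the theorem follows from recent work of Hwang [8, Appendix C]. There, assigning weighted interval jobs to a fixed number $R\ge2$ of identical machines under a load limit is shown to be strongly NP-hard. Replacing a job of weight $w$ by a group of $Cw$ unit items transfers this result to the present problem, even for two racks. That route passes from 3-coloring through monotone 1-in-3 formulas to weighted jobs, and we do not use it.

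Section 2 defines the problem. Section 3 gives the proof and two consequences, and Section 4 concludes.

## 2 Problem Statement and MIP Formulation

There are $R$ racks, each consisting of $C$ bins of capacity $W$. The number $C$ is called the *rack capacity*. The items are listed individually in the input. Item $i$ has a weight $w_i$, which is its *type*, and a lifetime $[s_i,f_i)$. It belongs to at most one placement group. A *packing* of a set of items assigns each of them to one bin for its whole lifetime, so that

- the items alive in a bin at any moment have total weight at most $W$;
- two items of the same group with intersecting lifetimes are on the same rack.

The distinct start times are numbered $1,\dots,T$, and batch $t$ consists of the items with $s_i=t$. The *batch maximization problem* asks for a packing of batches $1,\dots,t$ with $t$ as large as possible.

Let $\mathbf I_t$ be the set of items alive at moment $t$, and let $\mathbf I_{gt}$ be those of them in group $g$. Boolean variables $y_t$, $x_{rbi}$ and $a_{rgt}$ indicate that batch $t$ is packed, that item $i$ is in bin $b$ of rack $r$, and that rack $r$ is chosen for group $g$ at moment $t$. The problem is to maximize $\sum_t y_t$ subject to the following constraints, for all applicable indices:

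$$y_{t-1}\ge y_t,\qquad \sum_{r,b}x_{rbi}=y_{s_i},\qquad \sum_{i\in \mathbf I_t}w_ix_{rbi}\le W,$$

$$\sum_b\sum_{i\in \mathbf I_{gt}}x_{rbi}\le|\mathbf I_{gt}|\,a_{rgt},\qquad \sum_r a_{rgt}\le1 .$$

This is problem (6)–(10) of [1], read according to its verbal description there: an item is linked only to its own batch, and the last inequality, implicit in [1], is written out. Only the verbal definition is used below.

## 3 Computational Complexity

### 3.1 The Single Item Type Case

We reduce from the following classical problem.

> **Edge $R$-coloring of regular graphs.**
> **Input:** A simple graph $H$ in which every vertex has degree $R$.
> **Question:** Can the edges of $H$ be colored with $R$ colors so that edges with a common vertex get different colors?

It is NP-complete for $R=3$ by Holyer [7], and for every fixed $R\ge3$ by Leven and Galil [10]. In such a coloring every color appears exactly once at every vertex, so each color class is a perfect matching. In particular, graphs of odd order have a negative answer and may be excluded.

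**Theorem 1.** *For any fixed number of racks $R\ge3$ and any fixed rack capacity $C\ge1$, with $W$ part of the input, the batch maximization problem with one item type is NP-hard. This holds even if every placement group has exactly $3C$ items.*

*Proof.* Let $H$ be an $R$-regular graph with vertices $1,\dots,2k$, so that it has $Rk$ edges. Put $W=k+1$. For each edge $uv$, create a group with $C$ items of weight 1 for each of the three lifetimes

$$[1,\,2k+1),\qquad [u,\,u+1),\qquad [v,\,v+1).$$

Call the items with the first lifetime *long* and the others *short*. The instance is built in polynomial time. We show that all of its $2k$ batches can be packed if and only if $H$ has an edge $R$-coloring.

Given a coloring, place every group of color $r$ on rack $r$, with one item of each lifetime in each bin. A color class is a perfect matching, so at every moment each bin holds $k$ long items and one short item. This is a packing.

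Conversely, take a packing of all items. Every item of a group coexists with the long items of that group, so the whole group is on one rack. Color its edge with the number of this rack. A rack with $j\ge1$ groups holds at least $C(j+1)$ items when one of its short items is alive, so $j\le k$. There are $Rk$ groups, so every rack has exactly $k$ of them. Two edges of the same color with a common vertex $v$ would therefore put at least $C(k+2)>CW$ items on one rack at moment $v$, which is impossible. □

Table 1 illustrates the reduction.

**Table 1.** A packing for $H=K_4$, with $R=3$, $C=1$ and $W=3$. Each item is labeled by its edge.

| Rack | Long items | Short item, $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|---|
| 1 | 12, 34 | 12 | 12 | 34 | 34 |
| 2 | 13, 24 | 13 | 24 | 13 | 24 |
| 3 | 14, 23 | 14 | 23 | 23 | 14 |

*Remark 1.* The results of [7, 10] only save the folklore step of equalizing color classes by taking disjoint copies. With that step, the same proof gives the first assertion of Theorem 1 from vertex $R$-coloring, the problem used in [1], which is NP-complete for every fixed $R\ge3$ [5].

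Indeed, let $F$ be a graph with $k$ vertices, none of them isolated. Let $e_1,\dots,e_T$ be the edges of the union of $R$ disjoint copies of $F$, and keep $W=k+1$. Give each of the $Rk$ vertices a group with $C$ unit items of lifetime $[1,T+1)$, and $C$ unit items of lifetime $[t,t+1)$ for each incident edge $e_t$. An $R$-coloring of $F$, shifted by $j$ modulo $R$ on the $j$-th copy, has classes of size exactly $k$. Placing the groups as above leaves $k$ long items and at most one short item in each bin at every moment. The converse is the last paragraph of the proof, with vertices and edges interchanged.

### 3.2 Other Criteria and Inapproximability

In the other formulations of [1], all items must be packed. The criterion is the number of bins used, the number of racks used, or the allocation rate (the peak total weight divided by the capacity used).

**Corollary 1.** *For one item type, a fixed pool of $R\ge3$ racks and any fixed rack capacity, it is NP-hard to decide whether all items can be packed. Hence, with such a pool, the problem is NP-hard under each of these three criteria.*

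*Proof.* The instance in the proof of Theorem 1 has a packing of all items exactly when $H$ has an edge $R$-coloring. □

A polynomial-time algorithm for batch maximization is a *$\rho$-approximation algorithm* if it always packs at least $1/\rho$ times the optimal number of batches. Corollary 4 of [1] excludes constant ratios by repeating a hard instance over time. It is enough to append trivial batches instead.

**Corollary 2.** *Fix $R\ge3$, $C\ge1$ and $\varepsilon\in(0,1)$. Unless $P=NP$, the batch maximization problem with one item type has no $T^{1-\varepsilon}$-approximation algorithm, where $T$ is the number of batches, and no $\rho$-approximation algorithm for any constant $\rho\ge1$.*

*Proof.* Take the instance from the proof of Theorem 1, which has $n=2k$ batches. Put $T=n^{\lceil1/\varepsilon\rceil}$ in the first case and $T=\lceil\rho\rceil n$ in the second. For $t=n+1,\dots,T$, add one unit item with lifetime $[t,t+1)$ that belongs to no group. The new instance has polynomial size.

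If $H$ has an edge $R$-coloring, then the optimum is $T$, and the algorithm packs at least $n$ batches. Otherwise every solution has fewer than $n$ batches. The algorithm would thus decide edge $R$-colorability in polynomial time. □

## 4 Conclusions

For any fixed $R\ge3$ and $C\ge1$, NP-hardness of batch maximization with cluster constraints and one item type follows from a direct encoding of edge coloring: vertices are moments, edges are groups, and racks are colors. The hard instances have groups of only $3C$ items, and every lifetime is either one time unit or the whole horizon. The reduction gives no hardness for two racks, because edge coloring of 2-regular graphs is easy. Without the restriction on group size, that case follows from [8].
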